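# A Trichotomy for Online Learning with Composite Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $k$-armed bandit problem in which an adversary assigns values to the actions, and the player's loss is a known function $g$ of the values of the last $m+1$ actions played. Dekel, Ding, Koren and Peres proved a $\widetilde\Omega(T^{2/3})$ regret lower bound when $g$ is the minimum of two values, and asked which functions lead to hard problems. We answer this for every $g$, with no regularity assumption, and determine the minimax regret up to a constant factor. If $g$ is a function of one value plus a telescoping term, the minimax regret is either bounded or $\Theta(\sqrt{kT})$. Every other $g$ is exactly as hard as the bandit with switching costs, whose rate is $\Theta\big(k^{1/3}T^{2/3}/\log^{2/3}(2+T/k)\big)$ by a recent theorem of Gan. For the minimum and the maximum we also obtain the sharp dependence on $m$.

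## 1 Introduction

A player and an adversary play a game of $T$ rounds with action set $[k]=\{1,\dots,k\}$, where $k\ge2$. Before play begins, the adversary fixes loss functions $f_t:[k]^t\to[0,1]$. On round $t$ the player draws an action $X_t$ and pays $f_t(X_{1:t})$, where $X_{1:t}=(X_1,\dots,X_t)$. Under *bandit feedback*, this payment is all that the player sees. Performance is measured by the policy regret of Arora et al. (2012),
$$R=\sum_{t=1}^T f_t(X_{1:t})-\min_{x\in[k]}\sum_{t=1}^T f_t(x,\dots,x).$$
The *minimax regret* of a class of adversaries is the infimum over players of the supremum of $\mathbb E[R]$ over the class.

**Easy problems.** An adversary is *oblivious* if $f_t$ depends only on the current action. For $k\le T$, the minimax regret is then $\Theta(\sqrt{kT})$ (Auer et al., 2002; Audibert and Bubeck, 2010). Problems with a square-root rate are called *easy*. Cesa-Bianchi et al. (2022) showed that the problem remains easy, with regret $O(\sqrt{mkT})$, when each loss is spread additively over $m+1$ rounds.

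**Hard problems.** An adversary has *memory $m$* if $f_t$ depends only on the last $m+1$ actions. For fixed $m$, the batching method of Arora et al. (2012), applied to an optimal bandit algorithm, gives regret $O(k^{1/3}T^{2/3})$. Problems that require the exponent $2/3$ are called *hard*.

The basic hard problem is the bandit with switching costs (Cesa-Bianchi et al., 2013; Dekel et al., 2014a). We write $\mathcal S(T,k)$ for its minimax regret. Gan (2026) recently found the exact order of $\mathcal S$, which is smaller than the batching bound by a power of a logarithm.

**Composite loss functions.** Dekel et al. (2014b) introduced the following adversaries. A memory $m\ge1$ and a *combining function* $g:[0,1]^{m+1}\to[0,1]$ are known to the player. The adversary chooses values $\ell_t:[k]\to[0,1]$, with $\ell_t\equiv0$ for $t\le0$, and sets
$$f_t(x_{1:t})=g\big(\ell_{t-m}(x_{t-m}),\dots,\ell_t(x_t)\big).$$
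Let $\mathcal R_g(T,k)$ be the minimax regret under bandit feedback. Let $\mathcal R^{\rm v}_g(T,k)$ be the minimax regret under *value feedback*, where the player sees $\ell_t(X_t)$. The values determine the losses, so $\mathcal R^{\rm v}_g\le\mathcal R_g$.

The main theorem of that paper is a $\widetilde\Omega(T^{2/3})$ lower bound for $g=\min$, $m=1$ and $k=2$. The bound displayed in its proof is $\Omega(T^{2/3}/\log^6T)$. The paper also outlines a variant for the maximum, shows that linear functions are easy, and leaves the classification of combining functions open.

We show that one identity settles the classification. Call $g$ *separable* if there are $\phi:[0,1]\to\mathbb R$ and $h:[0,1]^m\to\mathbb R$ such that
$$g(u_{0:m})=\phi(u_m)+h(u_{1:m})-h(u_{0:m-1})\qquad\text{for all }u_{0:m}.\tag{1}$$
In that case $\phi(u)=g(u,\dots,u)$. Telescoping terms of this kind are familiar as coboundaries in ergodic theory and as potential-based shaping in reinforcement learning.

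**Theorem 1.** *Let $g:[0,1]^{m+1}\to[0,1]$ be any function. For $T\ge T_0(g)$ and $2\le k\le T$, the following holds under either kind of feedback, with constants that depend only on $g$.*

*(a) If $g$ is separable and $\phi$ is constant, the minimax regret is at most $m$.*

*(b) If $g$ is separable and $\phi$ is not constant, the minimax regret is $\Theta(\sqrt{kT})$.*

*(c) If $g$ is not separable, the minimax regret is*
$$\Theta\big(\mathcal S(T,k)\big)=\Theta\left(\frac{k^{1/3}T^{2/3}}{\log^{2/3}(2+T/k)}\right).$$

Every sum $\sum_i g_i(u_i)$ is separable, with $h(u_{1:m})=-\sum_{0\le i<j\le m}g_i(u_j)$. Conversely, (1) permits no interaction between $u_0$ and $u_m$. So if $m=1$, or if $g$ is symmetric, such sums are the only separable functions. In particular, the product, the median and every strictly convex function of the average are hard. For $m\ge2$ there are other easy functions, such as $\frac13\big(1+u_2+\min(u_1,u_2)-\min(u_0,u_1)\big)$.

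For the two functions that motivated the question, we determine the rate in all three parameters.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $g$ be the minimum or the maximum of $m+1$ values, and let $T\ge Cmk$. Under either kind of feedback, the minimax regret is*
$$\Theta\big(m\,\mathcal S(\lceil T/m\rceil,k)\big)=\Theta\left(\frac{(mk)^{1/3}T^{2/3}}{\log^{2/3}(T/(mk))}\right),$$
*with absolute constants. The lower bound uses only the values $0$ and $1$.*

The comparisons with $\mathcal S$ are proved by reductions in both directions. Gan's theorem is used only to write $\mathcal S$ in closed form.

**Organization.** Section 2 collects the known results that we use. Section 3 proves the lower bounds in Theorems 1(c) and 2, and Section 4 proves the matching upper bounds. Section 5 treats separable functions, and Section 6 lists remaining questions.

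## 2 The Multi-Armed Bandit with Switching Costs

In this game the adversary fixes $c_1,\dots,c_n:[k]\to[0,1]$. On round $j$ the player chooses $I_j$ and sees $c_j(I_j)$. The minimax regret is
$$\mathcal S(n,k)=\inf_{\text{player}}\ \sup_{c_{1:n}}\left(\mathbb E\Big[\sum_{j=1}^n c_j(I_j)+\sum_{j=2}^n\mathbf 1_{I_j\ne I_{j-1}}\Big]-\min_x\sum_{j=1}^n c_j(x)\right).$$
Dekel et al. (2014a) proved that $\mathcal S(n,k)=\Omega(k^{1/3}n^{2/3}/\log n)$ for $k\le n$. Theorem 1 of Gan (2026) states that, for all $n\ge1$ and $k\ge2$ and with absolute constants,
$$\mathcal S(n,k)=\Theta\left(\min\left\{n,\ \frac{k^{1/3}n^{2/3}}{\log^{2/3}(2+n/k)}\right\}\right).\tag{2}$$

We also need two results on the game without switching costs.

- **Lower bound** (Auer et al., 2002, Theorem 5.1). Every player has expected regret at least $\frac1{20}\min\{\sqrt{kn},n\}$ on some sequence of $\{0,1\}$-valued losses. In particular, $\mathcal S(n,k)\to\infty$ as $n\to\infty$, uniformly in $k$.
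- **Upper bound** (Audibert and Bubeck, 2010). For losses in $[0,1]$, the INF algorithm guarantees $\mathbb E\sum_{j\le n}(c_j(I_j)-c_j(x))=O(\sqrt{kn})$ for each fixed $x$. This holds even if $c_j$ depends on $I_{1:j-1}$.

The next lemma lets us change the horizon by a constant factor.

**Lemma 1.** *$\mathcal S(n,k)$ is nondecreasing in $n$, and $\mathcal S(Ln,k)\le L\,(\mathcal S(n,k)+1)$ for every integer $L\ge1$.*

*Proof.* For the first claim, append rounds with zero loss. For the second, restart an $n$-round player $L$ times, paying at most one switch per restart. ∎

## 3 Non-Separable Functions are Hard

We first study a game with memory one. Let $A$ be a finite set, let $q:A^2\to\mathbb R$, and fix any $a_0\in A$. In the *pair game*, the adversary chooses $w_1,\dots,w_N:[k]\to A$, and $w_0\equiv a_0$. On round $t$ the player chooses $X_t$, sees $w_t(X_t)$, and pays $q(w_{t-1}(X_{t-1}),w_t(X_t))$. Let $\mathcal P_q(N,k)$ be the minimax regret.

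Call $q$ *additive* if $q(a,b)=\alpha(a)+\beta(b)$ for some $\alpha,\beta$. Equivalently, $q(a,b)+q(a',b')=q(a,b')+q(a',b)$ for all $a,a',b,b'$.

The idea of simulating a switching cost by hidden local perturbations is due to Dekel et al. (2014b). Their perturbations must be small enough to be masked by a Gaussian process, so the simulated cost vanishes as $T$ grows. We use a pattern that charges a constant for a switch, whichever value the player has just seen.

As an illustration, take $q=\min$ on $\{0,1\}$. Over three rounds, give action $x$ the values $U(x),V(x),Y$, where the $U(x)$ are independent fair bits. With probability $3/4$, set $V=1-U$ and $Y=0$. Otherwise, set $V=U$ and $Y=1$. The expected total loss on the last two of these rounds is:

| Value seen on the first round | Stay | Switch |
|---|---|---|
| $0$ | $0$ | $1/8$ |
| $1$ | $1/2$ | $5/8$ |

A switch costs $1/8$ in both cases. We show that every non-additive $q$ has such a pattern. We then place copies of it at random times, so that the player can never rule one out. Between the copies we encode an arbitrary instance of the bandit with switching costs.

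### 3.1 The Stochastic Loss Sequence

Assume that $q$ is not additive.

**Lemma 2.** *There are $v_+,v_-\in A$ such that neither of the functions*
$$D_L(a)=q(a,v_+)-q(a,v_-),\qquad D_R(y)=q(v_+,y)-q(v_-,y)$$
*is constant on $A$.*

*Proof.* Write $v\sim_L v'$ if $q(\cdot,v)-q(\cdot,v')$ is constant, and $v\sim_R v'$ if $q(v,\cdot)-q(v',\cdot)$ is constant. Both are equivalence relations. Each has at least two classes, since $q$ is not additive.

Take $v\not\sim_L v'$. If also $v\not\sim_R v'$, we are done. Otherwise, pick $v''$ outside their common $\sim_R$ class. It is $\sim_L$-equivalent to at most one of $v,v'$, and we pair it with one to which it is not. ∎

For $\epsilon\in\{+1,-1\}$ we have
$$q(a,v_\epsilon)+q(v_\epsilon,y)=\bar q(a,y)+\frac\epsilon2\big(D_L(a)+D_R(y)\big),\tag{3}$$
where $\bar q(a,y)$ is the average of the left side over the two signs. We now make three choices.

First, choose $\theta\notin D_L(A)$ strictly between $\min D_L$ and $\max D_L$, and let $\chi(a)=\operatorname{sign}(D_L(a)-\theta)$. Both signs occur, so we can choose a distribution $\pi$ with full support on $A$ and $\sum_a\pi(a)\chi(a)=0$.

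Second, choose $y_0,y_1\in A$ with $D_R(y_0)\ne D_R(y_1)$. Let the real numbers $\mu_0,\mu_1$ solve
$$\mu_0+\mu_1=1,\qquad \mu_0D_R(y_0)+\mu_1D_R(y_1)=-\theta,$$
and put $\|\mu\|=|\mu_0|+|\mu_1|$. Let the random pair $(Y,\sigma)$ equal $(y_i,\operatorname{sign}\mu_i)$ with probability $|\mu_i|/\|\mu\|$. Then, for every $a\in A$,
$$\mathbb E\big[\sigma\,(D_L(a)+D_R(Y))\big]=\frac{D_L(a)-\theta}{\|\mu\|}.\tag{4}$$

Third, choose $a^*,y^*\in A$ with $D_L(a^*)+D_R(y^*)\neq0$, which is possible because $D_L$ is not constant. Let $\delta$ be the absolute value of this number and $\epsilon^*$ its sign.

These choices give positive constants that depend only on $q$:
$$\gamma=\frac{\min_a|D_L(a)-\theta|}{2\|\mu\|},\qquad p=\frac{\min_a\pi(a)}3,\qquad \eta=\min\Big\{\delta,\frac{\gamma p^3}2\Big\},\qquad \omega=\max q-\min q.$$

Let $n=\lfloor N/18\rfloor$. Fix arbitrary $c_1,\dots,c_n:[k]\to[0,1]$, and put $c_j\equiv0$ for $j>n$. We form an infinite sequence $w_1,w_2,\dots$ by concatenating *tiles*. The types of the tiles are independent and uniform over the three below, and each tile is filled in with fresh randomness.

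- A **neutral tile** lasts one round. All actions receive the same value, drawn from $\pi$.
- A **toll tile** lasts three rounds. Draw $U(1),\dots,U(k)$ from $\pi$ and draw $(Y,\sigma)$, all independently. Action $x$ receives the values
$$U(x),\qquad v_{-\sigma\chi(U(x))},\qquad Y.$$
- A **signal tile** lasts three rounds. In the $j$-th signal tile, action $x$ receives $a^*,V(x),y^*$. Independently for each $x$, the value $V(x)$ is $v_{\epsilon^*}$ with probability $\eta c_j(x)/\delta$ and $v_{-\epsilon^*}$ otherwise.

Every tile ends with a value shared by all actions. The player is not told the types of the tiles or their boundaries. This sequence yields the following bound.

**Theorem 3.** *If $q$ is not additive, then for all $N\ge18$ and $k\ge2$,*
$$\mathcal P_q(N,k)\ \ge\ \eta\,\big(\mathcal S(\lfloor N/18\rfloor,k)-1\big)-2\omega.$$

### 3.2 Analysis

Fix a player $\mathcal A$ for the pair game, viewed as a deterministic strategy with a random seed. Extend its actions by $X_t=X_N$ for $t>N$. Let $x^*$ minimize $\sum_jc_j(x)$. We use the following notation.

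- $\mathcal F_t$ is generated by the seed and $w_1(X_1),\dots,w_t(X_t)$. Thus $X_{t+1}$ is $\mathcal F_t$-measurable.
- $E_t$ is the event that a toll tile starts on round $t$.
- $J$ is the number of signal tiles that start by round $N$.
- $I_j$ is the action on the middle round of the $j$-th signal tile. Thus $I_j=X_N$ for $j>J$.
- If a tile starts on round $t$, then $R_t$ is the player's loss over the rounds of that tile, minus the loss of the constant action $x^*$ over those rounds. Otherwise $R_t=0$.

The first lemma splits the regret into the part from signal tiles and the part from toll tiles.

**Lemma 3.** *We have*
$$\mathbb E\sum_{t=1}^NR_t\ \ge\ \eta\,\mathbb E\sum_{j=1}^J\big(c_j(I_j)-c_j(x^*)\big)+\gamma\sum_{t=1}^{N-1}\mathbb P(E_t,\ X_{t+1}\ne X_t).$$

The second says that no history makes it safe to switch.

**Lemma 4.** *For every $t\in[N]$, we have $\mathbb P(E_t\mid\mathcal F_t)\ge p^3/2$ almost surely.*

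Both are proved in Section 3.3. We first deduce the theorem from them.

*Proof of Theorem 3.* Let $\rho$ be the worst-case expected regret of $\mathcal A$, and let $M$ be its number of switches. The sequence $w$ is independent of the seed, and the tile containing round $N$ extends at most two rounds further. Hence $\mathbb E\sum_{t\le N}R_t\le\rho+2\omega$.

The event $X_{t+1}\ne X_t$ belongs to $\mathcal F_t$. By Lemma 4, the last term in Lemma 3 is therefore at least $(\gamma p^3/2)\,\mathbb E[M]\ge\eta\,\mathbb E[M]$. Thus
$$\rho+2\omega\ \ge\ \eta\,\mathbb E\Big[\sum_{j=1}^J\big(c_j(I_j)-c_j(x^*)\big)+M\Big].\tag{5}$$

We now build a player $\mathcal B$ for the $n$-round game with switching costs. It simulates $\mathcal A$ for $N$ rounds and generates the tiles itself. The only observations whose law involves $c$ are those on the middle rounds of the first $n$ signal tiles. When $\mathcal A$ chooses $I_j$ on such a round, $\mathcal B$ plays $I_j$, sees $c_j(I_j)$, and uses it to sample $V(I_j)$. If the simulation ends early, $\mathcal B$ plays $X_N$ on its remaining rounds. This is a legal strategy, defined without knowledge of $c$, and its actions have the law of $I_{1:n}$.

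Since $I_{1:n}$ is a subsequence of $(X_t)$, it has at most $M$ switches. Each index $j$ with $J<j\le n$ adds at most one to the regret. By (5), the expected regret of $\mathcal B$, including switching costs, is at most
$$\frac{\rho+2\omega}\eta+\mathbb E\,(n-J)_+.$$

The first $6n$ tiles all start by round $N$. The number $J'\le J$ of signal tiles among them has mean $2n$ and variance $4n/3$. Applying the inequality $(y-n)_+\le y^2/(4n)$ with $y=2n-J'$ gives $\mathbb E(n-J)_+\le1/3$.

As $c$ was arbitrary, $\mathcal S(n,k)\le(\rho+2\omega)/\eta+1$. Taking the infimum over $\mathcal A$ proves the theorem. ∎

### 3.3 Technical Proofs

*Proof of Lemma 3.* Condition on the seed, on the event that a tile starts on round $t$, on all earlier tiles, and on the type of the new tile. Then $X_t$ is fixed, and $w_{t-1}\equiv b$ for some fixed $b\in A$.

If the tile is neutral, then $R_t=0$.

Suppose it is the $j$-th signal tile. Its first loss is $q(b,a^*)$ for every action, and $I_j$ is fixed by the conditioning. By (3), playing $x$ on the middle round makes the expected sum of the other two losses equal to
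$$\bar q(a^*,y^*)-\delta/2+\eta c_j(x).$$
So $R_t$ has conditional mean $\eta(c_j(I_j)-c_j(x^*))$.

Suppose it is a toll tile. The first losses of the player and of $x^*$ are $q(b,U(X_t))$ and $q(b,U(x^*))$, which have the same mean. Now condition also on $U(X_t)=a$, which fixes $X_{t+1}$. The pair $(Y,\sigma)$ and the values $U(x)$ for $x\ne X_t$ remain independent, with their original laws. By (3) and (4), the sum of the player's other two losses has conditional mean
$$\mathbb E\,\bar q(a,Y)-\mathbb E\big[\chi(U(X_{t+1}))\big]\cdot\frac{D_L(a)-\theta}{2\|\mu\|}.$$
The conditional mean of $\chi(U(X_{t+1}))$ is $\chi(a)$ if $X_{t+1}=X_t$, and it is zero otherwise. The display therefore equals
$$\Psi(a)+\mathbf 1_{X_{t+1}\ne X_t}\frac{|D_L(a)-\theta|}{2\|\mu\|},\qquad\text{where}\quad \Psi(a)=\mathbb E\,\bar q(a,Y)-\frac{|D_L(a)-\theta|}{2\|\mu\|}.$$

The same calculation for the constant action $x^*$, conditioning on $U(x^*)$ instead, gives $\Psi(U(x^*))$. Both $U(X_t)$ and $U(x^*)$ have law $\pi$, so the $\Psi$ terms cancel in expectation. The conditional mean of $R_t$ is thus at least $\gamma$ times the conditional probability that $X_{t+1}\ne X_t$.

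Removing the conditioning and summing over $t$ gives the lemma. ∎

*Proof of Lemma 4.* Fix the seed and a sequence $o_{1:t}\in A^t$. Let $x_{1:t}$ be the actions that the player takes when shown these observations. The event that the player observes $o_{1:t}$ is
$$O=\{w_i(x_i)=o_i\text{ for all }i\le t\}.$$
For $1\le s\le t$, define
$$\beta_s=\mathbb P\big(\text{a tile starts on round }s,\text{ and }w_i(x_i)=o_i\text{ for all }i<s\big),$$
and let $\beta_s=0$ for $s\le0$.

A tile that starts on round $s$ is neutral with value $o_s$ with probability at least $p$, whatever came before. Hence $\beta_{s+1}\ge p\beta_s$ for $s<t$. The tile containing round $t$ starts on round $t$, $t-1$ or $t-2$. Since $p\le1/3$,
$$\mathbb P(O)\le\beta_t+\beta_{t-1}+\beta_{t-2}\le(1+p^{-1}+p^{-2})\,\beta_t\le2p^{-2}\beta_t.$$
On the other hand, $\mathbb P(E_t\cap O)=\beta_t\,\pi(o_t)/3\ge p\beta_t$. Dividing the two bounds completes the proof. ∎

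### 3.4 Arbitrary Memory

We embed a pair game in the game for $g$ by letting the actions differ only on every $r$-th round.

Fix $r\in[m]$, a word $z\in[0,1]^{r-1}$ and a finite set $A\subset[0,1]$. Assume $T\ge18m$, and let $N=\lfloor T/r\rfloor$. For $b\in A^N$, define $u_{1:T}$ by
$$u_{ir}=b_i,\qquad u_{ir+e}=z_e\quad(1\le e<r).$$
Put $u_t=0$ for $t\le0$ and $b_0=a_0$. Suppose that some $q:A^2\to\mathbb R$ and some $K$ satisfy
$$\Big|\sum_{t=1}^Tg(u_{t-m:t})-\sum_{i=1}^Nq(b_{i-1},b_i)\Big|\le K\qquad\text{for all }b\in A^N.\tag{6}$$

A player for $g$ with value feedback can then be used in the pair game, by simulating the values $\ell_{ir}=w_i$ and $\ell_{ir+e}\equiv z_e$. Applying (6) to the player's actions and to each constant action gives
$$\mathcal R^{\rm v}_g(T,k)\ \ge\ \mathcal P_q(\lfloor T/r\rfloor,k)-2K.\tag{7}$$

**Lemma 5.** *If $g$ is not separable, then (6) holds for some $r,z,A,K$ and some non-additive $q$, none of which depends on $T$.*

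*Proof.* Let $r\ge0$ be the least integer for which there are real functions $\psi$ and $h$ with
$$g(u_{0:m})=\psi(u_{m-r:m})+h(u_{1:m})-h(u_{0:m-1})\qquad\text{for all }u_{0:m}.\tag{8}$$
Taking $\psi=g$ and $h=0$ shows that $r\le m$. Since $g$ is not separable, $r\ge1$.

We claim that $(a,b)\mapsto\psi(a,z,b)$ is non-additive for some $z\in[0,1]^{r-1}$. Otherwise, $\psi(a,z,b)=\alpha(a,z)+\beta(z,b)$ for some $\alpha,\beta:[0,1]^r\to\mathbb R$. Then (8) also holds with $r-1$ in place of $r$, using
$$\psi'=\alpha+\beta,\qquad h'(u_{1:m})=h(u_{1:m})-\alpha(u_{m-r+1:m}).$$
This contradicts the choice of $r$.

Fix such a $z$, and let $A$ consist of at most four numbers that witness non-additivity. Define
$$q(a,b)=\psi(a,z,b)+\sum_{e=1}^{r-1}\psi(z_{e:r-1},b,z_{1:e}).$$
The sum over $e$ depends only on $b$, so $q$ is not additive on $A$.

By (8), the first sum in (6) equals
$$\sum_{t=1}^T\psi(u_{t-r:t})+h(u_{T-m+1:T})-h(0,\dots,0).$$
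For $2\le i\le N-1$, the terms with $ir\le t<(i+1)r$ add up to exactly $q(b_{i-1},b_i)$. What remains in (6) consists of at most $3r$ values of $\psi$, two values of $h$ and two values of $q$. All their arguments lie in the finite set $A\cup\{0,z_1,\dots,z_{r-1}\}$, so the remainder is bounded independently of $T$ and $b$. ∎

*Proof of the lower bound in Theorem 1(c).* Let $n=\lfloor T/(18m)\rfloor\ge1$. Lemma 5, inequality (7), Theorem 3 and the monotonicity of $\mathcal S$ give
$$\mathcal R^{\rm v}_g(T,k)\ \ge\ \eta\,(\mathcal S(n,k)-1)-2\omega-2K.$$
Since $T\le36mn$, Lemma 1 gives $\mathcal S(n,k)\ge\mathcal S(T,k)/(36m)-1$. Because $\mathcal S(T,k)\to\infty$ uniformly in $k$, the additive constants are absorbed once $T\ge T_0(g)$. ∎

### 3.5 The Min and Max Adversaries

To obtain the right dependence on $m$, we place the informative rounds about half a window apart.

*Proof of the lower bound in Theorem 2.* Let $g$ be the minimum. Take $A=\{0,1\}$, $z=(1,\dots,1)$, $r=\lfloor m/2\rfloor+1$ and $d=m+1-r=\lceil m/2\rceil$.

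Consider $t=ir+e$ with $2\le i\le N-1$ and $0\le e<r$. The window $[t-m,t]$ lies inside $[1,T]$. It contains $ir$, it contains $(i-1)r$ exactly when $e<d$, and it contains no other multiple of $r$. The losses on these $r$ rounds therefore sum to $d\,q_\lambda(b_{i-1},b_i)$, where
$$q_\lambda(a,b)=\min(a,b)+\lambda b,\qquad \lambda=\frac{r-d}d\in[0,1].$$
With $q=d\,q_\lambda$, the unmatched terms of each sum in (6) have a total in $[0,3r]$. So (6) holds with $K=3m$.

Apply the construction of Section 3.1 to $q_\lambda$, with $v_+=1$ and $v_-=0$. Then $D_L(a)=a+\lambda$ and $D_R(y)=y$. Take $\theta=\lambda+1/2$, take $\pi$ uniform, and take $a^*=y^*=1$. The two weights $\mu_i$ are $1+\theta$ and $-\theta$. Hence
$$\|\mu\|\le4,\qquad\gamma\ge\tfrac1{16},\qquad p=\tfrac16,\qquad\delta\ge1,\qquad\eta\ge\tfrac1{6912},\qquad\omega\le2.$$

For the maximum, take $z=(0,\dots,0)$ and $q_\lambda(a,b)=\max(a,b)+\lambda b$. Now $D_L(a)=1-a+\lambda$ and $D_R(y)=1-y$. The same bounds hold with $a^*=y^*=0$.

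In both cases $\mathcal P_q=d\,\mathcal P_{q_\lambda}$. With $n=\lfloor T/(18m)\rfloor$, Theorem 3 and (7) give
$$\mathcal R^{\rm v}_g(T,k)\ \ge\ \frac m{13824}\,\mathcal S(n,k)-11m.$$
Since $\lceil T/m\rceil\le36n$, Lemma 1 gives $\mathcal S(n,k)\ge\mathcal S(\lceil T/m\rceil,k)/36-1$. The additive terms are absorbed when $T/m$ exceeds an absolute constant. ∎

## 4 Bounded Memory is No Harder than Switching Costs

Batching does not attain the rate (2), so it cannot match our lower bounds. Nor can we run an optimal switching-cost player directly, since for $m$ rounds after a switch the observed loss need not be that of any constant action.

We therefore give this player feedback only on a random set of blocks, no two of which are adjacent. Selecting the observations by a local pattern in a Bernoulli sequence is an idea of Dekel, Hazan and Koren (2014), also used by Cesa-Bianchi et al. (2022). The latter control the resulting bias through the stability of the base algorithm. We charge it to the switching cost, which allows any base algorithm.

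Let $n=\lceil T/m\rceil$ and set $f_t\equiv0$ for $t>T$. Let block $j$ consist of rounds $(j-1)m+1,\dots,jm$.

> **Algorithm 1: Strategy for adversaries with memory $m$**
>
> Input: a player $\mathcal B$ for the $n$-round game with switching costs.
>
> 1. Draw independent fair bits $\xi_0,\dots,\xi_n$. Set $Z_j=(1-\xi_{j-1})\xi_j$ for $j\in[n]$, and $Z_{n+1}=0$.
> 2. Obtain $I_1$ from $\mathcal B$.
> 3. For $j=1,\dots,n$, with the convention $I_{n+1}=I_n$:
>    - If $Z_j=1$, play $I_j$ throughout block $j$. Give $\mathcal B$ the total loss of the block multiplied by $2/(3m)$, and obtain $I_{j+1}$.
>    - If $Z_j=0$, first give $\mathcal B$ the loss $0$ and obtain $I_{j+1}$. Then play $I_{j+1}$ throughout block $j$ if $Z_{j+1}=1$, and play $I_j$ otherwise.

**Theorem 4.** *Under bandit feedback, the minimax regret against adversaries with memory $m$ is at most $6m\,\mathcal S(\lceil T/m\rceil,k)$.*

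*Proof.* Let $F_j(x)\in[0,m]$ be the sum of $f_t(x,\dots,x)$ over block $j$, and let $c_j=2Z_jF_j/(3m)$.

If $Z_j=1$ and $j>1$, then $Z_{j-1}=0$, so $I_j$ is played in both blocks $j-1$ and $j$. The loss of block $j$ is then $F_j(I_j)$. The same is true if $j=1$ and $Z_1=1$. Thus $\mathcal B$ always receives $c_j(I_j)$. Given $\xi$, the sequence $c_{1:n}$ is fixed and takes values in $[0,1]$.

Put $I_0=I_1$ and $M_j=\mathbf 1_{I_j\ne I_{j-1}}$, and let $L_j$ be the player's loss in block $j$. The actions in blocks $j-1$ and $j$ belong to $\{I_{j-1},I_j,I_{j+1}\}$. Therefore
$$L_j\le F_j(I_{j-1})+m(M_j+M_{j+1}).$$

The action $I_{j-1}$ is determined by the seed of $\mathcal B$ and by $\xi_0,\dots,\xi_{j-2}$. So it is independent of $Z_j$, which has mean $1/4$. Hence
$$\mathbb E\,F_j(I_{j-1})=4\,\mathbb E[Z_jF_j(I_{j-1})]\le6m\,\mathbb E\,c_j(I_j)+4m\,\mathbb E\,M_j.$$
Also $F_j(x)=6m\,\mathbb E\,c_j(x)$ for each fixed $x$. Summing over $j$, and using $M_1=M_{n+1}=0$, we get
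$$\mathbb E\sum_{j=1}^nL_j-\sum_{j=1}^nF_j(x)\ \le\ 6m\,\mathbb E\sum_{j=1}^n\big(c_j(I_j)-c_j(x)+M_j\big).$$
Conditioning on $\xi$ shows that the last expectation is at most the worst-case regret of $\mathcal B$, including switching costs. Now take the infimum over $\mathcal B$. ∎

Composite adversaries have memory $m$, and $\mathcal S(\lceil T/m\rceil,k)\le\mathcal S(T,k)$. Together with Section 3 and (2), Theorem 4 completes the proofs of Theorems 1(c) and 2.

## 5 Separable Functions are Easy

Assume that $g$ satisfies (1). Summing (1) along a word $u_{1:m}$ followed by $m$ zeros gives
$$h(u_{1:m})=h(0,\dots,0)+m\phi(0)-\sum_{j=1}^m g(u_{j:m},\underbrace{0,\dots,0}_{j}).\tag{9}$$
So $g$ determines $h$ up to an additive constant, which makes (1) an explicit test on $g$. Equation (9) also shows that any two values of $h$ differ by at most $m$. By telescoping, every play of the game satisfies
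$$\Big|R-\max_x\sum_{t=1}^T\big(\phi(\ell_t(X_t))-\phi(\ell_t(x))\big)\Big|\le m.\tag{10}$$
This proves Theorem 1(a).

If $\phi(b)>\phi(a)$ for some $a,b$, encode binary losses by the values $a$ and $b$. Then (10) and the lower bound of Auer et al. give, for $k\le T$,
$$\mathcal R^{\rm v}_g(T,k)\ \ge\ \frac{\phi(b)-\phi(a)}{20}\sqrt{kT}-m.$$

It remains to prove a matching upper bound under bandit feedback. For linear $g$, Dekel et al. (2014b) recover the values from the losses and run interleaved bandit algorithms. We keep the interleaving, but for a general separable $g$ the values cannot be recovered. It is enough to recover each block's loss up to an offset that does not depend on that block's action. We use the blocks of Section 4.

> **Algorithm 2: Strategy for separable functions**
>
> Start three independent copies $\mathcal A_0,\mathcal A_1,\mathcal A_2$ of INF. For $j=1,2,\dots$:
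>
> 1. Obtain an action $\hat X_j$ from $\mathcal A_{j\bmod3}$ and play it throughout block $j$.
> 2. Let $L_j$ be the total loss of the block.
> 3. If $j\ge2$, give $\mathcal A_{(j-1)\bmod3}$ the loss $(L_{j-1}+L_j)/(2m)$.

**Theorem 5.** *For every separable $g$, Algorithm 2 has expected regret $O(\sqrt{mkT})$, with an absolute constant.*

*Proof.* We may assume $T\ge m$, since $R\le T$. Let $n=\lceil T/m\rceil$. For the analysis, continue the game through block $n+1$ with $\ell_t\equiv0$ for $t>T$. This does not change the first $T$ actions.

Let $\Phi_j(x)$ be the sum of $\phi(\ell_t(x))$ over block $j$. Let $H_j(x)$ be $h$ evaluated at the $m$ values of action $x$ in that block. Put $H_0\equiv h(0,\dots,0)$, and let $\hat X_0$ be any fixed action. By (1),
$$L_j+L_{j+1}=\Phi_j(\hat X_j)+Q_j,\qquad Q_j=\Phi_{j+1}(\hat X_{j+1})+H_{j+1}(\hat X_{j+1})-H_{j-1}(\hat X_{j-1}).$$
Define $c_j(x)=(\Phi_j(x)+Q_j)/(2m)$. This is the average loss over blocks $j$ and $j+1$ when blocks $j-1,j,j+1$ use the actions $\hat X_{j-1},x,\hat X_{j+1}$. So $c_j(x)\in[0,1]$, and the copy that chose $\hat X_j$ receives $c_j(\hat X_j)$.

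Each $\hat X_i$ is determined by the seed of its copy and by $\hat X_{1:i-2}$. Fix one copy, condition on the seeds of the other two, and let $j$ be one of its blocks. By induction, $\hat X_{1:j-1}$ is determined by this copy's actions before block $j$. The same then holds for $\hat X_{j+1}$, and hence for $c_j$. The guarantee of INF therefore applies to this copy.

The offset $Q_j$ cancels in $c_j(\hat X_j)-c_j(x)$. Adding the guarantees of the three copies gives, for every $x$,
$$\mathbb E\sum_{j=1}^n\big(\Phi_j(\hat X_j)-\Phi_j(x)\big)=O(m\sqrt{kn})=O(\sqrt{mkT}).$$
Rounds after $T$ contribute nothing to the left side. The maximizing action in (10) is not random, so (10) completes the proof. ∎

This finishes the proof of Theorem 1(b).

## 6 Conclusion

For a fixed combining function, the minimax regret is bounded, or has the order of the ordinary bandit, or has the order of the bandit with switching costs. Identity (1) decides which, and no intermediate rate occurs, even at the scale of logarithms. Theorems 2 and 4 also show that the minimum and the maximum of binary values are, up to absolute constants, as hard as the whole class of adversaries with memory $m$.

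Two questions remain. We have not optimized the dependence of the constants on a general $g$, and it would be useful to know how the hard rate emerges as $g$ moves away from the separable functions. Our classification also does not cover full feedback, where the player sees $f_t(X_{1:t-1},x)$ for every $x$.
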